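\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\tW}{\widetilde W}
\newcommand{\tw}{\widetilde w}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sharp Support Recovery in the $\ell_0$-Regularized\\ Accelerated Failure Time Model under Heavy Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the signal strength at which $\ell_0$-regularized Kaplan--Meier weighted least squares selects the true accelerated failure time (AFT) model, for Gaussian covariates and errors. With $K$ active covariates among $p$, the sharp threshold is $s_n(\sqrt{2\log p}+\sqrt{2\log K})$. The noise level $s_n$ is computed from the clipped weights $w_i/(1+Kw_i)$, although the estimator uses the Kaplan--Meier weights $w_i$ unchanged. Under heavy censoring, the effective sample size therefore increases polynomially with the number of active covariates. We also show that the weights can make the sparse condition number of the design grow as a power of $n$, so that the sparse Riesz condition fails. Nevertheless, the AFT-SDAR algorithm with unit step finds the true model in $O(\log n)$ iterations once the signals exceed six times the threshold. With one additional exchange step per iteration, it attains the threshold itself. The dependence between the errors and the weights is retained throughout.
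\end{abstract}

\section{Introduction}

The accelerated failure time (AFT) model relates a failure time $T_i$ to a covariate vector $x_i\in\R^p$ by
\[
y_i=\ln T_i=x_i^T\beta^*+\epsilon_i,\qquad i=1,\ldots,n .
\]
Under right censoring at a time $C_i$, the data are $x_i$, $Y_i=\min(y_i,\ln C_i)$ and $\delta_i=1\{T_i\le C_i\}$. \citet{stute93} proposed to estimate $\beta^*$ by least squares, weighting each subject by its jump $w_i$ in the Kaplan--Meier estimator.

When $\beta^*$ has $K\ll p$ nonzero entries, this criterion is combined with a penalty. \citet{hmx06} used the lasso; \citet{hm10} used the bridge penalty; \citet{hc13} used the minimax concave penalty. \citet{feng20} used the $\ell_0$ penalty and introduced the AFT-SDAR algorithm. It extends the support detection and root finding method of \citet{hjll18}, and is a form of hard thresholding pursuit \citep{foucart11}.

The usual analysis of such algorithms needs the sparse Riesz condition, which bounds the sparse eigenvalues of the design from both sides. \citet{feng20} sought to remove the upper bound by taking a small step size. Their contraction inequality (their Lemma 4), however, applies only until the algorithm stops, and with a sufficiently small step it stops at its first active set. Their probabilistic bounds also assume that the errors are independent of the weights, although the weights are computed from the responses.

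There is a good reason, particular to censored data, for wanting to remove the upper bound. The last few observed failures carry large weights. We show that for every positive censoring rate these weights can destroy the sparse Riesz condition, even when the covariates are independent and Gaussian. This raises the following question. \emph{How strong must the signals be for the Kaplan--Meier weighted $\ell_0$ criterion to select the true model, and does AFT-SDAR still find that model when the upper Riesz bound fails?}

We answer it for Gaussian covariates and errors. The least squares fit on $K$ columns turns out to replace each weight $w_i$ by $w_i/(1+Kw_i)$. This gives a sharp recovery threshold (Theorem~\ref{th2}), which can be polynomially smaller than the one suggested by the usual effective sample size $1/\sum_iw_i^2$. Our main algorithmic result (Theorem~\ref{th3}) is that AFT-SDAR, with unit step, zero initial value and model size exactly $K$, succeeds within a factor of six of this threshold. The nonzero coefficients may have very different sizes, and the sample is not split.

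The closest results concern uncensored data. The expression $\sqrt{2\log p}+\sqrt{2\log K}$ is familiar from the Gaussian sequence model \citep{bnst18}. For Gaussian designs, \citet{nt20} obtained the order of the threshold, and \citet{rtz22} obtained its constant for best subset selection when $K=O(\log p)$. \citet{zhang25} proved exact recovery by hard thresholding pursuit at the optimal order, under a two-sided restricted isometry condition. \citet{jtk14} allow a large condition number, but enlarge the model by a factor of the order of its square. \citet{kelner22} showed that iterative hard thresholding can fail if copies of a single row are added to a Gaussian design. For censored data, it is known that the Kaplan--Meier estimator converges more slowly under heavy censoring \citep{cl97}. We know of no earlier sharp selection threshold for Kaplan--Meier weighted regression, and of no earlier exact recovery theorem for hard thresholding pursuit that covers the designs considered here.

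Section~\ref{sec2} describes the criterion and Section~\ref{sec3} the algorithms. Section~\ref{sec4} gives a deterministic result, followed by the two main theorems. Section~\ref{sec5} computes the threshold as a function of the censoring rate, and Section~\ref{sec6} concludes. All proofs are in the Appendix.

\section{AFT regression with $\ell_0$-regularization}\label{sec2}

Let $\delta_{[j]}$ be the censoring indicator of the $j$th largest observation. The Kaplan--Meier jump at that observation is
\begin{equation}\label{km}
\frac{\delta_{[j]}}{j}\prod_{l=j+1}^n\Big(1-\frac1l\Big)^{\delta_{[l]}} .
\end{equation}
Let $w_i$ be the jump belonging to subject $i$, rescaled so that $\sum_iw_i=1$. The rescaling changes none of the procedures below. Put $W=\diag(w_1,\ldots,w_n)$, and let $X$ have rows $x_i^T$ and columns $X_j$. Since $w_i=0$ for censored subjects, the loss
\[
\cL(\beta)=\tfrac12(y-X\beta)^TW(y-X\beta)
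\]
is observable. As in \citet{feng20}, the amount of $\ell_0$-regularization is specified through the model size. We study exact recovery of $S=\operatorname{supp}(\beta^*)$, and so take this size to be $K=|S|\ge1$:
\begin{equation}\label{l0}
\text{minimize }\cL(\beta)\quad\text{subject to }\|\beta\|_0\le K .
\end{equation}
If a minimizer of $\cL(\beta)+\lambda\|\beta\|_0$ has support $S$, then it also solves \eqref{l0}. Our negative results therefore apply to the penalized form for all $\lambda$ at once.

To standardize the columns, let
\[
\nu_j=(X_j^TWX_j)^{1/2},\qquad \bar X=W^{1/2}X\diag(\nu_1^{-1},\ldots,\nu_p^{-1}),\qquad \bar\Sigma=\bar X^T\bar X .
\]
The matrix $\bar\Sigma$ has unit diagonal, and the standardized coefficients are $\eta_j=\nu_j\beta_j$.

\section{AFT-SDAR Algorithm}\label{sec3}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $z_A$ for a subvector, and $z1_A$ for the vector $z$ with its entries outside $A$ set to zero. Put $\bmin=\min_{j\in S}|\beta_j^*|$. Let $\mu$ be the smallest eigenvalue among the principal submatrices of $\bar\Sigma$ of order at most $2K$. For an active set $A$, let $\beta^A$ minimize $\cL$ over vectors supported in $A$, and define
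\[
v^A=W(y-X\beta^A),\qquad \eta_j^A=\nu_j\beta_j^A,\qquad d_j^A=X_j^Tv^A/\nu_j .
\]
Thus $\eta^A$ vanishes outside $A$ and $d^A$ vanishes on $A$.

With step size $\tau$, AFT-SDAR replaces $A$ by the indices of the $K$ largest values of $|\eta_j^A+\tau d_j^A|$, ties being broken by index. We always take $\tau=1$, and denote the new set by $A^+$.

\begin{algorithm}[ht]
\caption{AFT-SDAR with unit step \citep{feng20}}\label{alg1}
\begin{algorithmic}[1]
\STATE Set $A^{-1}=\emptyset$, which corresponds to the initial value zero.
\STATE For $k=0,1,\ldots$, compute $A^k=(A^{k-1})^+$.
\STATE Stop when $A^k=A^{k-1}$, and return $\beta^{A^k}$.
\end{algorithmic}
\end{algorithm}

The loss need not decrease along Algorithm~\ref{alg1}. We therefore also consider a guarded version. Its extra candidate is the set that AFT-SDAR would produce at the smallest step size for which the active set changes. This exchange is the step of orthogonal matching pursuit with replacement \citep{jtd11}.

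\begin{algorithm}[ht]
\caption{Guarded AFT-SDAR}\label{alg2}
\begin{algorithmic}[1]
\STATE Start from any set $A$ of size $K$.
\STATE Form $A'$ by exchanging the $i\in A$ with smallest $|\eta_i^A|$ for the $j\notin A$ with largest $|d_j^A|$.
\STATE If $A^+$ or $A'$ has smaller fitted loss than $A$, replace $A$ by the better of the two and go to line 2. Otherwise return $\beta^A$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec4}

We begin with a deterministic statement that involves no upper eigenvalue bound. Put
\[
q=\|d^S\|_\infty\big/\min_{j\in S}|\eta_j^S| .
\]

\begin{theorem}\label{th1}
\begin{enumerate}[(i)]
\item Suppose that $q\le1-\gamma$ and $\mu\ge1-\gamma/6$ for some $\gamma\in(0,1)$. Then $\beta^S$ is the unique solution of \eqref{l0}, and $S$ is the only set with $A^+=A$. Algorithm~\ref{alg2} reaches $S$ after at most
\[
1+\frac{40K}{\gamma}\log\frac{2y^TWy}{\gamma\min_{j\in S}|\eta_j^S|^2}
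\]
moves.
\item Suppose that $\mu>0$ and $q>2-\mu$. Then no solution of \eqref{l0} has support $S$, and neither algorithm can stop at $S$.
\end{enumerate}
\end{theorem}

The idea that single exchanges can be analyzed without an upper Riesz bound is due to \citet{ssz10} and \citet{as21}. Theorem~\ref{th1} is an elementary form of it that loses nothing at the boundary $q=1$ as $\mu\to1$. Two problems remain. We must evaluate $q$ for Kaplan--Meier weights, and we must show that Algorithm~\ref{alg1} does not cycle.

In what follows $n\to\infty$, and $p$, $K$, $\beta^*$ and $\sigma$ may depend on $n$. Let $\Phi$ be the standard normal distribution function. We use the following conditions.

\begin{enumerate}[(C1)]
\item The variables $x_i\sim N(0,I_p)$, $\epsilon_i\sim N(0,\sigma^2)$ and $\ln C_i\sim G$ are all independent, $\sigma>0$, and $\|\beta^*\|^2+\sigma^2=1$. The distribution function $G$ is fixed and continuous, and $G(t)<1$ for all $t$.
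\item $p\ge n$, $K\log p=o(n)$, and $\|w\|\log p\to0$ in probability.
\item $p\ge n$ and $\log p=n^{o(1)}$. For some constants $c_0\in(0,1)$ and $\alpha>0$, we have $K\le n^{1-c_0}$ and $1-G\ge c_0(1-\Phi)^\alpha$.
\end{enumerate}

\begin{remark}
Condition (C1) fixes the scale by $\operatorname{Var}(y_i)=1$ and leaves the signal-to-noise ratio free. Its last part says that the whole failure time distribution is identifiable. The last part of (C2) concerns an observed quantity. Under (C1), condition (C3) implies (C2). It covers every log-normal censoring distribution and allows censoring rates arbitrarily close to one. None of the conditions requires the inverse censoring probabilities to be square integrable.
\end{remark}

Define the clipped weights, the noise level and the threshold by
\begin{equation}\label{thr}
\tw_i=\frac{w_i}{1+Kw_i},\qquad s_n^2=\sum_{i=1}^n\tw_i^2\epsilon_i^2,\qquad
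\lambda_n=s_n\big(\sqrt{2\log p}+\sqrt{2\log K}\big).
\end{equation}
Under heavy censoring $s_n$ need not concentrate, so we keep the threshold random. A statement holds \emph{with high probability on} an event if the probability that the event occurs and the statement fails tends to zero.

\begin{theorem}\label{th2}
Suppose that (C1) and (C2) hold, and fix $\gamma\in(0,1)$.
\begin{enumerate}[(i)]
\item With high probability on $\{\bmin\ge(1+\gamma)\lambda_n\}$, the unique solution of \eqref{l0} is $\beta^S$ and has support $S$. Algorithm~\ref{alg2} finds it from every starting set in $O(K\log(2/\bmin))$ iterations.
\item With high probability on the event that $|\beta_j^*|\le(1-\gamma)\lambda_n$ for at least half of the $j\in S$, no solution of \eqref{l0} has support $S$, and neither algorithm can stop at $S$.
\end{enumerate}
Moreover, $\|v^S\|/s_n\to1$ in probability.
\end{theorem}

Thus $\lambda_n$ is the sharp threshold for recovery under a minimum signal condition. The last assertion shows that, after a successful fit, it can be estimated from the weighted residuals. The form of $\tw_i$ comes from a leave-one-out identity that is also used to compute leverage scores of elliptical designs; see \citet{dl18}.

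The next theorem concerns the original algorithm.

\begin{theorem}\label{th3}
Suppose that (C1) and (C3) hold and that $\log(1/\bmin)=O(\log n)$. With high probability on $\{\bmin\ge6\lambda_n\}$, Algorithm~\ref{alg1} stops at $S$ after $O(\log n)$ iterations.
\end{theorem}

The proof has two main ingredients. First, root finding can absorb the heavily weighted observations only if the active columns are not nearly degenerate on those observations. A union bound over all active sets cannot show this. We use instead that a column enters because an inner product is \emph{large}. By \v{S}id\'ak's inequality, this does not make any other inner product more likely to be small.

Second, a large residual on the heavy observations may expel a constant fraction of the true variables. The false variables that replace them are aligned with that residual, and we show that the next fit reduces it by a fixed factor in a suitable norm.

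\section{Influence of the censoring rate}\label{sec5}

In the proportional censoring model of \citet{kg76}, $1-G=(1-\Phi)^{r/(1-r)}$, where $r\in(0,1)$ is the censoring rate.

\begin{corollary}\label{cor}
Assume (C1) with this $G$. Let $p\ge n$, $\log p=n^{o(1)}$, and $K=n^{\kappa+o(1)}$ with $0\le\kappa<1$. Then (C3) holds, and
\[
\lambda_n=\sigma n^{-\psi/2+o_P(1)},\qquad
\psi=\begin{cases}
1,& r\le1/2,\\
2(1-r),& r>1/2,\ \kappa\le1-r,\\
1-(2r-1)(1-\kappa)/r,& r>1/2,\ \kappa>1-r .
\end{cases}
\]
If $\kappa>1-r$, then $\|\bar\Sigma_{SS}\|\ge n^{\kappa+r-1-o_P(1)}$.
\end{corollary}

There are two different transitions. At $\kappa=1-r$ the sparse Riesz condition breaks down, but by Theorem~\ref{th3} the algorithm continues to work. At $r=1/2$ the effective sample size $n^\psi$ begins to fall polynomially below $n$. Beyond both transitions, $\psi$ is strictly increasing in $\kappa$. At a given noise variance, each coefficient is then easier to detect when the true model is larger.

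For example, take $r=2/3$, the censoring rate of the breast cancer data in \citet{feng20}. Up to factors $n^{o(1)}$, the effective sample size under proportional censoring is $n^{2/3}$ for $K\le n^{1/3}$ and $\sqrt{nK}$ for larger $K$. The quantity $1/\sum_iw_i^2$ is of order $n^{2/3}$ in both cases.

\section{Conclusion}\label{sec6}

We have found the sharp selection threshold of the Kaplan--Meier weighted $\ell_0$ criterion in the Gaussian AFT model, and have shown that AFT-SDAR needs no upper Riesz bound there. The root finding step controls the large weights, so a small step size is unnecessary.

The results assume an isotropic Gaussian design, Gaussian errors, unbounded follow-up and known $K$. The threshold is sharp for criterion \eqref{l0}; we do not claim that it is a lower bound for other estimators. We have also not determined the best constant for Algorithm~\ref{alg1}, which lies between one and six.

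\appendix
\section*{Appendix}

We write $L=\log p$ and $\tW=\diag(\tw_i)$. The letters $C$ and $c$ denote positive constants, and ``whp'' means with probability tending to one. Standard net arguments and tail bounds for binomial variables, Gaussian quadratic forms and Gaussian matrices are used without further comment \citep{v18}.

\section{Proof of Theorem \ref{th1}}

\begin{proof}
For $|A|=K$, let $i,j$ be as in Algorithm~\ref{alg2}, and put $\underline\eta=|\eta_i^A|$ and $\bar d=|d_j^A|$. Setting coordinate $i$ to zero and optimizing coordinate $j$ lowers the loss by
\begin{equation}\label{swap}
\tfrac12\big\{(d_j^A+\bar\Sigma_{ij}\eta_i^A)^2-\underline\eta^2\big\},\qquad\text{where }|\bar\Sigma_{ij}|\le1-\mu .
\end{equation}
Under (ii), this is positive for $A=S$. Also $q>1$, so $S^+\ne S$. This proves (ii).

For (i), let $A\ne S$, $M=S\setminus A$, $F=A\setminus S$, $h=\eta^A-\eta^S$ and $Q=h^T\bar\Sigma h$. Put $a=\|\eta_F^A\|$ and $b=\|\eta_M^S\|$. Then $Q\ge\mu(a^2+b^2)\ge2\mu ab$ and $\|d_F^S\|\le qb$. The excess loss $\mathcal E=\cL(\beta^A)-\cL(\beta^S)=Q/2-\langle\eta_F^A,d_F^S\rangle$ therefore satisfies
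\begin{equation}\label{excess}
Q\ge\mathcal E\ge\gamma Q/3\ge\gamma\min_{l\in S}|\eta_l^S|^2/4 .
\end{equation}
This proves uniqueness in \eqref{l0}. Since $\bar\Sigma h=d^S-d^A$, we have $Q=\langle\eta_F^A,d_F^S\rangle+\langle\eta_M^S,d_M^A\rangle$. Hence
\[
|M|^{1/2}\bar d\,b\ge Q-qab\ge\frac{(2\mu-q)Q}{2\mu},\qquad
|M|^{1/2}\underline\eta\,b\le ab\le\frac{Q}{2\mu}.
\]
It follows that $\bar d\ge(1+2\gamma/3)\underline\eta$ and $\bar d^2\ge Q/(5K)$. In particular $A^+\ne A$, whereas $S^+=S$ because $q<1$. The decrease \eqref{swap} is at least
\[
\tfrac12\bar d\{\bar d-(1+\gamma/6)\underline\eta\}\ge\frac{3\gamma}{20}\bar d^2\ge\frac{\gamma}{40K}\mathcal E .
\]
Initially $\mathcal E\le y^TWy/2$, so \eqref{excess} gives the number of moves.
\end{proof}

\section{Proof of Theorem \ref{th2}}

From now on let $b=\|\beta^*\|$, $\theta=\beta^*/b$, $f=X\theta$ and $g=b\epsilon/\sigma-\sigma f$. Then $g$ is standard normal and independent of $(y,w)$, and
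\begin{equation}\label{rot}
f=by-\sigma g,\qquad \epsilon=\sigma(\sigma y+bg).
\end{equation}
The matrix $X-f\theta^T$ is independent of the $\sigma$-field $\cG$ generated by $(y,g,w)$. Also $\|y\|_\infty+\|f\|_\infty\le C\sqrt L$ whp.

Given a cutoff $\bar w$, call $H=\{i:w_i>\bar w\}$ the set of heavy observations, and let $W_0$ be $W$ with these weights set to zero. Put $X^\sharp=[X,\epsilon/\sigma]$.

\begin{lemma}\label{lem1}
Assume (C1), and consider the four quantities
\[
\sum_{i\in H}w_i,\qquad |y^TWy-1|,\qquad \max_j|\nu_j-1|,\qquad
\max_{|B|\le3K}\big\|(X^{\sharp T}W_0X^\sharp-I)_{BB}\big\| .
\]
\begin{enumerate}[(a)]
\item Under (C2), with $\bar w=(nKL)^{-1/2}$, they tend to zero in probability. In particular, $\mu\to1$ in probability.
\item Under (C3), there is $c>0$ such that, with $\omega=n^{-c}$ and $\bar w=\omega^2/K$, they are whp at most $CL\omega$. Moreover, whp $|H|\le\omega^2K$ and $\|w\|^2\le2\omega^2$. In particular, (C2) holds.
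\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit vector $h$. Given $(y,w)$, the vector $X^\sharp h$ is distributed as $ty+(1-t^2)^{1/2}\zeta$, where $|t|\le1$ and $\zeta$ is standard normal. Put
\[
D=|y^TWy-1|+\sum_{i\in H}w_i(1+y_i^2).
\]
If $D\le1$, then $\|W_0y\|^2\le2\bar w$ and $\|W_0\|_F^2\le\bar w$. Hence $\|W_0^{1/2}X^\sharp h\|^2$ differs from one by at most $D+C(\sqrt{\bar wx}+\bar wx)$, with conditional probability at least $1-4e^{-x}$. Taking $x=CKL$ and a net of sparse vectors bounds the fourth quantity by $C(D+\sqrt{\bar wKL})$, since $\bar wKL\to0$. The same argument with $W$ and coordinate vectors bounds the third by $D+CL\|w\|$. It remains to control the weights.

(a) Let $\widehat F$ be the Kaplan--Meier estimator. For continuous $\Phi,G$ with $G<1$, the strong law of \citet{sw93} gives $\int\varphi\,d\widehat F\to\int\varphi\,d\Phi$ for every $\Phi$-integrable $\varphi$. Thus the total mass of $\widehat F$ and $y^TWy$ tend to one. For fixed $t$, a positive fraction of the observations exceed $t$. By \eqref{km}, whp $w_i\le C_t/n\le\bar w$ whenever $y_i\le t$. Therefore $D\le\int_t^\infty(1+x^2)\,d\Phi(x)+o_P(1)$, and we let $t\to\infty$. The assertion about $\mu$ follows from $W\succeq W_0$.

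(b) Choose $t$ with $1-\Phi(t)=n^{-c_0/(2+2\alpha)}$. The inequality of \citet{blm99} gives $\|(1-G)(\widehat F-\Phi)\|_\infty=O_P(n^{-1/2})$. Use it to the left of $t$, and monotonicity to the right, to see that $\|\widehat F-\Phi\|_\infty$ is whp at most a negative power of $n$. The same holds for $|y^TWy-1|$, by integration by parts on $[-2\sqrt{\log n},2\sqrt{\log n}]$.

Whp at least a constant multiple of $n^{1-c_0/2}$ observations exceed $t$. Thus $w_i\le Cn^{-c_0/2}/K$ whenever $y_i\le t$. If $c$ is small enough, all heavy observations lie above $t$, and both $\sum_Hw_i$ and $|y^TWy-1|$ are at most $\omega^4$. This gives $D\le CL\omega^4$, $|H|\le\omega^2K$ and $\|w\|^2\le\bar w+\omega^4$.
\end{proof}

In the rest of this section we use the cutoff in (a). Let the columns of $O$ be an orthonormal basis of $\theta_S^\perp\subset\R^K$. Then $Z=X_SO$ is a standard Gaussian matrix independent of $\cG$. Put
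\[
J=(Z^TWZ)^{-1}Z^TW,\qquad \Pi=W-WZJ .
\]
For $K=1$, take $\Pi=W$ and omit all terms containing $Z$ or $J$.

\begin{lemma}\label{lem2}
Under (C1) and (C2), every sequence of $\cG$-measurable vectors $\phi$ satisfies
\[
\|\Pi\phi-\tW\phi\|=o_P(\|\tW\phi\|),\qquad
\|J\phi-Z^T\tW\phi\|=o_P(\sqrt K\,\|\tW\phi\|).
\]
\end{lemma}

\begin{proof}
Let $z_i^T$ be the rows of $Z$, let $J_i$ be the columns of $J$, and put $B_i=(\sum_{l\ne i}w_lz_lz_l^T)^{-1}$. The Sherman--Morrison formula gives
\[
\Pi_{ii}=\frac{w_i}{1+w_iz_i^TB_iz_i},\qquad J_i=\Pi_{ii}B_iz_i,\qquad
\Pi_{li}=-\Pi_{ii}w_lz_l^TB_iz_i\quad(l\ne i).
\]
The observations outside $H$ contribute $I+o_P(1)$ to $B_i^{-1}$, uniformly in $i$, by Lemma~\ref{lem1} and $\bar w\max_i\|z_i\|^2=o_P(1)$. The others contribute a positive semidefinite matrix of trace at most $\sum_Hw_l\|z_l\|^2=o_P(K)$. So for some deterministic $\varepsilon_n\to0$, whp all the events
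\[
\Omega_i=\{\|B_i\|\le2,\ \|B_i-I\|_F^2\le\varepsilon_n^2K\}
\]
occur. Given $\cG$, $B_i$ is independent of $z_i$. Hence whp $|z_i^TB_iz_i-K|\le\varepsilon_nK+C\sqrt{KL}+CL$ for all $i$. Since $L\max_iw_i=o_P(1)$, we can enlarge $\varepsilon_n$ so that whp also $|\Pi_{ii}-\tw_i|\le\varepsilon_n\tw_i$ for all $i$. Let $\Omega$ be the intersection of this last event and the $\Omega_i$.

Changing the sign of $z_i$ preserves $\Omega$. It changes the sign of $J_i$ and of the off-diagonal entries in row and column $i$ of $\Pi$, and leaves the other entries unchanged. Cross terms therefore have mean zero, and
\begin{align*}
\E\big[1_\Omega\|J\phi-Z^T\tW\phi\|^2\mid\cG\big]&\le C\varepsilon_n^2K\|\tW\phi\|^2,\\
\E\big[1_\Omega\|(\Pi-\diag\Pi)\phi\|^2\mid\cG\big]&\le4\sum_i\tw_i^2\phi_i^2\,
\E\Big[1_{\Omega_i}\sum_{l\ne i}w_l^2z_l^TB_i^2z_l\,\Big|\,\cG\Big].
\end{align*}
For $l\ne i$ we have $w_lz_l^TB_iz_l\le1$. The last expectation is thus at most $4\sum_lw_l\min(1,Kw_l)\le4(K\bar w+\sum_Hw_l)=o_P(1)$.
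\end{proof}

The next lemma treats $\theta$, the one direction in which the design depends on the weights.

\begin{lemma}\label{lem3}
Assume (C1) and (C2). Let $N$ be a symmetric matrix that is a function of $(w,Z)$. Suppose that $y^TNy$ and $g^TNg$ tend to one in probability, and that $\|Ny\|=O_P(\|\tW y\|)$. Then $a_N=f^TN\epsilon/f^TNf$ satisfies
\[
|a_N|=o_P(b)+O_P(s_n),\qquad |a_N|\,\|\tW f\|=o_P(s_n).
\]
\end{lemma}

\begin{proof}
By independence, $y^TNg=O_P(\|\tW y\|)=o_P(1)$. From \eqref{rot}, $f^TNf\to1$ and
\[
f^TN\epsilon=\sigma^2b(y^TNy-g^TNg)+\sigma(b^2-\sigma^2)y^TNg .
\]
Thus $a_N=o_P(\sigma^2b)+O_P(\sigma\|\tW y\|)$. Put
\begin{equation}\label{sbar}
\bar s^2=\E(s_n^2\mid y,w)=\sigma^4\|\tW y\|^2+\sigma^2b^2\|\tw\|^2 .
\end{equation}
A nonnegative quadratic polynomial $P\not\equiv0$ in Gaussian variables satisfies $\Pr(P\le t\,\E P)\le C\sqrt t$ \citep{cw01}. Hence $\bar s=O_P(s_n)$.

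Now $\sigma\|\tW y\|$ is at most $2\bar s$ if $\sigma\ge1/2$, and is $o_P(b)$ otherwise. This proves the first assertion. For the second, multiply the bound on $a_N$ by $\|\tW f\|\le b\|\tW y\|+O_P(\sigma\|\tw\|)$. We have $\sigma b\|\tW y\|^2\le CL\|w\|\,\sigma b\|\tw\|=o_P(\bar s)$, and the other three products are $o_P(\bar s)$ directly from \eqref{sbar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The matrix $[y,g,Z]$ is $[X_S,\epsilon/\sigma]$ times an orthogonal matrix. By Lemma~\ref{lem1},
\[
1-o_P(1)\le\min_h\|W_0^{1/2}(y-Zh)\|^2\le y^T\Pi y\le y^TWy=1+o_P(1),
\]
and likewise for $g$. With Lemma~\ref{lem2}, this shows that Lemma~\ref{lem3} applies to $N=\Pi$. Partitioned least squares gives
\[
\beta_S^S-\beta_S^*=a_\Pi\theta_S+OJ(\epsilon-a_\Pi f),\qquad v^S=\Pi(\epsilon-a_\Pi f).
\]
By Lemmas~\ref{lem2} and \ref{lem3}, $\|v^S\|=(1+o_P(1))s_n$, and $J(\epsilon-a_\Pi f)-Z^T\tW\epsilon$ has norm $o_P(\sqrt Ks_n)$. Given $\cG$, the law of this difference is rotation invariant. Its image under $O$ therefore has sup norm $o_P(s_n\sqrt L)$. Further, $OZ^T\tW\epsilon$ can be written as $s_n(I-\theta_S\theta_S^T)\zeta$, with $\zeta\sim N(0,I_K)$ independent of $\cG$. Finally, the columns outside $S$ are independent of $v^S$. We conclude that, uniformly in $j\in S$,
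\begin{equation}\label{oracle}
\beta_j^S=(1+o_P(1))\beta_j^*+s_n\zeta_j+o_P(s_n\sqrt L),\qquad
\|d^S\|_\infty=(1+o_P(1))s_n\sqrt{2L}.
\end{equation}

We have $\max_j|\zeta_j|\le\sqrt{2\log K}+O_P(1)$. On the event in (i), it follows that whp $\min_S|\eta_j^S|$ exceeds both $(1+\gamma/2)s_n\sqrt{2L}$ and $\bmin/3$. Since $\mu\to1$, Theorem~\ref{th1}(i) applies.

For (ii), consider the $\lceil K/2\rceil$ nonzero coefficients that are smallest in absolute value. Among them there is an index $j$ with $\operatorname{sgn}(\beta_j^*)\zeta_j=-(1-\gamma)\sqrt{2\log K}+O_P(1)$. On the event in (ii), \eqref{oracle} gives $|\eta_j^S|\le(1-\gamma+o_P(1))s_n\sqrt{2L}$. Hence whp $q>2-\mu$, and Theorem~\ref{th1}(ii) applies.
\end{proof}

\section{Proof of Theorem \ref{th3}}

Take $\omega$, $H$ and $W_0$ from Lemma~\ref{lem1}(b). Put $m=|H|\le\omega^2K$ and $\Sigma_0=X^TW_0X$. We write $x\lesssim x'$ for $x\le CL^Cx'$. By (C3), any positive power of $\omega$ times $L^C$ tends to zero. Let $\|e\|_{(K)}$ be the Euclidean norm of the $K$ largest entries of $e$ in absolute value. We work on $\{\bmin\ge6\lambda_n\}$, and discard finitely many events of vanishing probability.

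Put $z^A=\beta^A+X^Tv^A$. Then $\beta^A=z^A1_A$ and $\eta_j^A+d_j^A=\nu_j^{\pm1}z_j^A$. Hence
\begin{equation}\label{sel}
|z_i^A|\le(1+CL\omega)|z_j^A|\qquad(i\notin A^+,\ j\in A^+).
\end{equation}
In Steps 1--4 we assume $m\ge1$, so that $K\ge\omega^{-2}$. Step 5 also covers $m=0$.

\subsection*{Step 1: reduction to the heavy observations}

Let $N$ be diagonal, with entries $\tw_i$ on $H$ and $w_i$ elsewhere. Then $W_0\preceq N\preceq W$ and $\tW\preceq N\preceq(1+\omega^2)\tW$, so Lemma~\ref{lem3} applies. Define
\[
\beta^\circ=\beta^*+a_N\theta,\qquad v^\circ=N(y-X\beta^\circ),\qquad
s_*=\frac{\bmin}{5.5(\sqrt{2L}+\sqrt{2\log K})}.
\]
Then $f^Tv^\circ=0$, $\beta^\circ=(1+o(1))\beta^*$, and $\|v^\circ\|=(1+o(1))s_n\le s_*$.

Regard $\R^H$ as a subspace of $\R^n$. The space $\cV=\R^H+\operatorname{span}(v^\circ)$ is $\cG$-measurable and has dimension at most $m+1$. Let $f'$ be a new independent standard normal vector, and put $\Xi=X+(f'-f)\theta^T$. This is a standard Gaussian matrix independent of $\cG$, and its columns outside $S$ are those of $X$. Let $\xi_j$ be the projection of its $j$th column on $\cV$. Whp, for all sets $B$,
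\begin{equation}\label{gauss}
\Big\|\sum_{j\in B}\xi_j\xi_j^T\Big\|\lesssim|B|+m,\qquad
\Big\|\sum_{j\in S}\xi_j\xi_j^T-KI_\cV\Big\|\lesssim\omega K .
\end{equation}
Also $\|(f-f')_H\|\lesssim\omega\sqrt K$ and $|(f-f')^Tv^\circ|\lesssim s_*$.

To a set $A$ that is empty or has size $K$, attach
\[
u=(v^A-v^\circ)1_H,\quad v=v^\circ+u,\quad a=\|v\|,\quad R=\|\beta^\circ_{S\setminus A}\|,\quad
\|u\|_*^2=\sum_{i\in H}\frac{u_i^2}{\tw_i}\ge K\|u\|^2 .
\]
A superscript $+$ denotes the same quantities for $A^+$. With $h=\beta^A-\beta^\circ$, we have $v^A=v-W_0Xh$. Therefore
\begin{equation}\label{zrep}
z^A=\beta^\circ+\Xi^Tv+e,\qquad h=(\Xi^Tv+e)1_A-\beta^\circ1_{S\setminus A},
\end{equation}
where $e=(I-\Sigma_0)h+\theta(f-f')^Tv$. Lemma~\ref{lem1} gives $\|e\|_{(K)}\lesssim\omega\{\|h\|+\sqrt K(a+s_*)\}$. Substituting in the formula for $h$, we get
\begin{equation}\label{ebound}
\|h\|\lesssim R+\sqrt K(a+s_*),\qquad \|e\|_{(K)}\lesssim\omega\{R+\sqrt K(a+s_*)\}.
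\end{equation}
The sets $M=S\setminus A^+$ and $F=A^+\setminus S$ have equal size, so \eqref{sel} gives $\|z_M^A\|\le2\|z_F^A\|$. Hence $R^+\le3\|(\Xi^Tv+e)_{M\cup F}\|$, and
\begin{equation}\label{Rplus}
R^+\lesssim|S\setminus A^+|^{1/2}a+\omega\{R+\sqrt K(a+s_*)\}.
\end{equation}

For $i\in H$ we have $v_i/w_i=v_i^\circ/\tw_i-(Xh)_i$. Since $1/\tw_i=1/w_i+K$, this says that $u_i/\tw_i=Kv_i-(Xh)_i$. Let $\tW_H=\diag(\tw_i:i\in H)$, and for $|A|=K$ put
\[
Q_A=\sum_{j\in A}\xi_j\xi_j^T-KI_\cV,\qquad \chi_A=\sum_{j\in S\setminus A}\beta_j^\circ\xi_j .
\]
Inserting the formula for $h$ and using \eqref{gauss} and \eqref{ebound} yields
\begin{equation}\label{root}
\big\|\tW_H^{-1}u+(Q_Av-\chi_A)_H\big\|\lesssim\omega\sqrt K\{R+\sqrt K(a+s_*)\}.
\end{equation}

\subsection*{Step 2: the selected columns are not degenerate}

\begin{lemma}\label{lem4}
Whp, $\sum_{j\in A^k}(\xi_j^T\phi)^2\ge K/(2L^8)$ for all $0\le k\le L^2$ and all unit vectors $\phi\in\R^H$.
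\end{lemma}

\begin{proof}
Condition on $\cG$ and $X_S$. The $p'=p-K$ remaining columns are independent with law $\sN=N(0,I_n)$. Continue the iteration after it has stopped, and let $U$ be the set of indices outside $S$ that occur in some $A^k$ with $k\le L^2$. Put $v_k=v^{A^{k-1}}$, let $t_k$ be the smallest of the $K$ scores selected at iteration $k$, and define
\[
\cC=\big\{x\in\R^n:|x^Tv_k|<t_k(x^TWx)^{1/2}\text{ for all }0\le k\le L^2\big\}.
\]
Up to a null event, $U=V$ holds exactly when the algorithm run on the columns $S\cup V$ visits all of $V$ by iteration $L^2$, and every other column lies in the set $\cC$ produced by that run. Given $U$ and $X_U$, the unvisited columns outside $S$ are therefore independent with law $\sN(\cdot\mid\cC)$.

Fix $\phi$. Let $\cD=\{x:|x^T\phi|\le2L^{-4}\}$, $\pi=\sN(\cD)\le2L^{-4}$, and $n_\phi=\#\{j\in U:X_j\in\cD\}$. Computing $\E\prod_{j\notin S}\{1+1_\cD(X_j)\}$ in two ways gives
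\[
\E\big[2^{n_\phi}\{1+\sN(\cD\mid\cC)\}^{p'-|U|}\big]=(1+\pi)^{p'}.
\]
Since $\sN(\cD\mid\cC)\ge\pi-\sN(\cD\setminus\cC)$, it follows that
\begin{equation}\label{tilt}
\E\big[2^{n_\phi}\exp\{-\pi|U|-2p\,\sN(\cD\setminus\cC)\}\big]\le1 .
\end{equation}

We next bound the exponent on an event that does not depend on $\phi$. Define $t_\circ$ by $2p'\{1-\Phi(t_\circ)\}=20KL$. For fixed $A$, the columns outside $S\cup A$ are independent of $v^A$. With probability at least $1-e^{-2KL}$, at least $K$ of them satisfy $|X_j^Tv^A|>t_\circ\|v^A\|$. A union bound over $A$ shows that whp $t_k\ge t_\circ\|v_k\|/\max_j\nu_j$ for all $k$.

Since $\|w\|^2\le2\omega^2$, we have $\sN\{x^TWx<1-\sqrt\omega\}\le p^{-2}$. Outside this set, the complement of $\cC$ is covered by the sets
\[
\big\{x:|x^Tv_k|\ge(1-2\sqrt\omega)t_\circ\|v_k\|\big\},\qquad 0\le k\le L^2 .
\]
Each has measure at most $CKL/p$, because $\sqrt\omega\,t_\circ^2\to0$. The inequality of \citet{sidak67} states that $\sN(\cD\cap\cD')\ge\sN(\cD)\sN(\cD')$ for symmetric slabs $\cD,\cD'$. Equivalently, $\sN(\cD\setminus\cD')\le\pi\{1-\sN(\cD')\}$. Thus $p\,\sN(\cD\setminus\cC)\le C\pi KL^3+1=o(K)$. Also $\pi|U|=o(K)$.

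By \eqref{tilt}, the probability that this event occurs and $n_\phi>K/4$ is at most $e^{-cK}$. A binomial bound gives the same estimate for the probability, given $\cG$, that more than $K/4$ of the $j\in S$ have $|\xi_j^T\phi|\le2L^{-4}$. Take a union bound over an $(nL^4)^{-1}$-net of the unit sphere of $\R^H$, which has $e^{O(mL)}=e^{o(K)}$ points. As $\max_j\|\xi_j\|\le n$, for every $\phi$ at least $K/2$ members of $A^k$ satisfy $|\xi_j^T\phi|\ge L^{-4}$.
\end{proof}

Take the inner product of the vector in \eqref{root} with $u$. This gives
\[
\sum_{i\in H}\frac{u_i^2}{w_i}+\sum_{j\in A}(\xi_j^Tu)^2\lesssim\sqrt K\|u\|(R+\sqrt Ks_*)+\omega K\|u\|^2 .
\]
By Lemma~\ref{lem4}, we conclude that
\begin{equation}\label{crude}
\|u\|_*\lesssim R+\sqrt Ks_*\qquad\text{for }A=A^k,\ 0\le k\le L^2 .
\end{equation}

\subsection*{Step 3: a large heavy residual contracts}

Fix a $\cG$-measurable $\omega s_*$-net of the ball of radius $2n$ in $\cV$, consisting of $e^{O(mL)}$ nonzero points. For a net point $v_0$, put
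\[
a_0=\|v_0\|,\qquad \hat v_0=v_0/a_0,\qquad \zeta_j=\xi_j^T\hat v_0,\qquad q_j=|\beta_j^\circ/a_0+\zeta_j| .
\]
Let $A_0$ index the $K$ largest $q_j$, and let $t$ be the $K$th largest. Put $M_0=S\setminus A_0$, $F_0=A_0\setminus S$ and
\[
B=\|\zeta_{A_0}\|^2-K,\qquad \Gamma=\sum_{j\in M_0}\beta_j^\circ\zeta_j .
\]
The definition of $A_0$ and \eqref{gauss} imply
\begin{equation}\label{M0}
\|\beta^\circ_{M_0}\|\le a_0(\|\zeta_{F_0}\|+\|\zeta_{M_0}\|)\lesssim\sqrt Ka_0,\qquad |B|\lesssim K,\qquad|\Gamma|\lesssim Ka_0 .
\end{equation}
Let $\rho=\omega^{1/4}$, and define $t_*$ by $2(p-K)\{1-\Phi(t_*)\}=2K$. Then $t_*\to\infty$ and $t_*\le\sqrt{2L}$. Whp the following hold at all net points.
\begin{enumerate}[(N1)]
\item At most $CmL$ indices outside $S$ have $|\zeta_j|>\sqrt{2L}$, and at most $CmL$ indices in $S$ have $|\zeta_j|>\sqrt{2\log K}$.
\item We have $t\ge t_*$. Each interval of length $\rho$ in $[t_*-3\rho,\sqrt{2L}+1]$ contains $\lesssim\rho K$ of the $q_j$.
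\item We have $\|\zeta_S\|^2=(1+o(1))K$, and $\|\zeta_M\|^2=o(K)$ uniformly over $M\subset S$ with $|M|\le K/t_*$.
\item $\|Q_{A_0}-B\hat v_0\hat v_0^T\|\lesssim\omega K$ and $\|\chi_{A_0}-\Gamma\hat v_0\|\lesssim\omega Ka_0$.
\end{enumerate}
It suffices to verify these at one point with failure probability $e^{-C'mL}$, for a large $C'$. Recall that $mL\le\omega^2KL$. Statements (N1) and (N2) are binomial bounds. For (N2), note that the densities of the $q_j$ sum to at most $CKt_*$ on the stated range, and cover the range by a grid of mesh $\rho$. Statement (N3) follows from chi-square bounds and a union over $e^{o(K)}$ subsets.

For (N4), condition on $\zeta$. This fixes $A_0$, while the vectors $\xi_j-\zeta_j\hat v_0$ remain independent and standard normal in $\cV\cap\hat v_0^\perp$. The two norms are thus at most $C\sqrt{mL}(\|\zeta_{A_0}\|+\sqrt K)$ and $C\sqrt{mL}\|\beta^\circ_{M_0}\|$, and \eqref{M0} applies.

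\begin{lemma}\label{lem5}
If $5s_*\le a\le2n$ and $\sqrt\omega R\le\sqrt Ka$, then $\|u^+\|_*\le0.9\|u\|_*$.
\end{lemma}

\begin{proof}
Let $v_0$ be a net point nearest to $v$. By \eqref{zrep} and \eqref{ebound}, $z^A=\beta^\circ+a_0\zeta+\tilde e$ with $\|\tilde e\|_{(K)}\lesssim\sqrt{\omega K}a_0$. Call $j$ exceptional if $|\tilde e_j|>\rho a_0$, or if $j\notin A_0$ and $q_j>\sqrt{2L}$. There are $\lesssim\sqrt\omega K$ indices of the first kind. There are at most $CmL$ of the second kind, since by (N1) at most $K+CmL$ of all the $q_j$ exceed $\sqrt{2L}$.

If $i\in A_0\setminus A^+$ and $j\in A^+\setminus A_0$ are not exceptional, then \eqref{sel} gives $q_j\le t\le q_i\le q_j+3\rho$. The two differences have equal size. Either one of them consists of exceptional indices only, or all their nonexceptional members have $q$-values within $3\rho$ of $t$, in the range of (N2). In both cases $|A^+\triangle A_0|\lesssim\rho K$.

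By \eqref{Rplus}, $R^+\lesssim\sqrt Ka$. Together with \eqref{gauss} and \eqref{M0}, this gives $\|Q_{A^+}-Q_{A_0}\|\lesssim\rho K$ and $\|\chi_{A^+}-\chi_{A_0}\|\lesssim\sqrt\rho Ka$. The vector $\hat v=v/a$ is within $\omega$ of $\hat v_0$. Hence (N4) yields
\begin{equation}\label{rankone}
\|Q_{A^+}-B\hat v\hat v^T\|=o(K),\qquad\|\chi_{A^+}-\Gamma\hat v\|=o(Ka).
\end{equation}

Put $\varepsilon=10^{-3}$ and $B'=B+\varepsilon K$. We claim that
\begin{equation}\label{Gamma}
B'>0,\qquad|\Gamma|\le(1+\varepsilon)a\sqrt{KB'} .
\end{equation}
By \eqref{M0}, $|\Gamma|\le a_0\|\zeta_{M_0}\|(\|\zeta_{F_0}\|+\|\zeta_{M_0}\|)$. If $|M_0|>K/t_*$, then $\|\zeta_{F_0}\|^2\ge Kt_*$ by (N2). In this case $B'=(1+o(1))\|\zeta_{F_0}\|^2$ and $\|\zeta_{M_0}\|^2\le(1+o(1))K$, which gives \eqref{Gamma}. Otherwise (N3) gives $\|\zeta_{M_0}\|^2=o(K)$ and $B'=\|\zeta_{F_0}\|^2+(\varepsilon+o(1))K$. Then $\Gamma=o(a\sqrt{KB'})$, and the claim again follows.

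Let $x=\hat v^Tv^\circ$, so that $|x|\le a/5$. Applying \eqref{root} to $A^+$ and using \eqref{rankone}, we obtain
\[
(\tW_H^{-1}+B'\hat v_H\hat v_H^T)u^+=(\Gamma-B'x)\hat v_H+e',\qquad\|e'\|\le2\varepsilon K(\|u^+\|+a).
\]
Put $\varsigma^2=\hat v_H^T\tW_H\hat v_H$. Since $\hat v^Tu=a-x\ge4a/5$, the Cauchy--Schwarz inequality shows that both $\sqrt Ka$ and $a/\varsigma$ are at most $\frac54\|u\|_*$. Solving the last equation by the Sherman--Morrison formula gives
\begin{align*}
\|u^+\|_*&\le\frac{\varsigma|\Gamma-B'x|}{1+B'\varsigma^2}+\frac{\|e'\|}{\sqrt K}
\le\frac{|\Gamma|}{2\sqrt{B'}}+\frac{|x|}{\varsigma}+\frac{\|e'\|}{\sqrt K}\\
&\le\frac54\Big(\frac{1+\varepsilon}{2}+\frac15+2\varepsilon\Big)\|u\|_*+2\varepsilon\|u^+\|_* .
\end{align*}
This implies the lemma.
\end{proof}

\subsection*{Step 4: reaching a neighborhood of the true model}

Call $A$ \emph{settled} if $a\le5s_*$ and $\sqrt\omega R\le5\sqrt Ks_*$. Consider the potential $\Psi=\|u\|_*+\omega^{1/4}R$. For $A=\emptyset$, both $R$ and $\|u\|$ are bounded, and $1/\tw_i\le2K^2$ on $H$. So initially $\Psi\le n$. As long as $\Psi\le n$, we have $a\le2n$. An iterate that is not settled has $\Psi\ge s_*$ and falls into one of two cases.

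\smallskip\noindent\textbf{Case 1:} $\sqrt\omega R>\sqrt K\max(a,5s_*)$. By \eqref{Rplus} and \eqref{crude}, $R^++\|u^+\|_*\lesssim\sqrt\omega R$. Thus $\Psi^+\lesssim\omega^{1/4}\Psi$.

\smallskip\noindent\textbf{Case 2:} $a>5s_*$ and $\sqrt\omega R\le\sqrt Ka$. By \eqref{Rplus}, $R^+\lesssim\|u\|_*$. With Lemma~\ref{lem5}, this gives $\Psi^+\le(0.9+o(1))\Psi$.

\smallskip
A settled set is therefore reached in $O(\log(n/s_*))=O(\log n)$ iterations. This is within the range of \eqref{crude}.

Let $A$ be settled, and let $v_0$ be a net point nearest to $v$. Then $z^A=\beta^\circ+a_0\zeta+\tilde e$, where $a_0\le(5+\omega)s_*$ and $\|\tilde e\|_{(K)}\lesssim\sqrt{\omega K}s_*$. Exclude the indices counted in (N1) and those with $|\tilde e_j|>\rho s_*$. There are $\lesssim\sqrt\omega K$ of them. If some $i\in S\setminus A^+$ and some $j\in A^+\setminus S$ both remained, \eqref{sel} would give
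\[
|\beta_i^\circ|\le(5+o(1))s_*(\sqrt{2L}+\sqrt{2\log K})=(10/11+o(1))\bmin ,
\]
which is false. Hence $|S\setminus A^+|\lesssim\sqrt\omega K$, and \eqref{Rplus} gives
\begin{equation}\label{basin}
R^+\le\omega^{1/5}\sqrt K\bmin .
\end{equation}

\subsection*{Step 5: exact recovery}

By \eqref{oracle}, $0.9|\beta_j^*|\le|z_j^S|\le1.1|\beta_j^*|$ for $j\in S$, and $|z_j^S|\le\bmin/5$ for $j\notin S$. Put $D(A)=\|\beta^S_{S\setminus A}\|$. By \eqref{basin}, the algorithm reaches a set $A$ with $D(A)\le2\omega^{1/5}\sqrt K\bmin$. Any such set of size $K$ has $|A\triangle S|\le C\omega^{2/5}K$.

Let $\Delta=\beta^A-\beta^S$ and $\phi=-(WX\Delta)1_H$. Then
\[
z^A-z^S=(I-\Sigma_0)\Delta+X^T\phi,\qquad \phi^TX\Delta\le0 .
\]
On $V=A\cap S$, the left side of the first relation equals $\Delta$. Substitute this expression for $\Delta_V$ in the second relation. Using \eqref{gauss} and the bound on $(f-f')_H$, we get
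\[
\|X_V^T\phi\|^2\lesssim\omega^{1/5}\sqrt K\|\phi\|\|\Delta\|,\qquad \|X_V^T\phi\|^2=(1+o(1))K\|\phi\|^2 .
\]
Thus $\sqrt K\|\phi\|\lesssim\omega^{1/5}\|\Delta\|$, and
\begin{equation}\label{local}
\|z^A-z^S\|_{(K)}\lesssim\omega^{1/5}\|\Delta\| .
\end{equation}
Now $\Delta=(z^A-z^S)1_A+z^S1_{A\setminus S}-z^S1_{S\setminus A}$ and $\|z^S_{A\setminus S}\|\le\frac29D(A)$. Hence $\|\Delta\|\le2D(A)$. By \eqref{sel},
\[
D(A^+)\le\tfrac49D(A^+)+3\|z^A-z^S\|_{(K)},\qquad\text{so}\qquad D(A^+)\lesssim\omega^{1/5}D(A).
\]
After a bounded number of further iterations, $D(A)<0.9\bmin$. Then $A=S=S^+$.

If $m=0$, then $\phi=0$ and \eqref{local} holds for every $A$, including $A=\emptyset$. The same contraction then applies from the first iteration. \qed

\section{Proof of Corollary \ref{cor}}

\begin{proof}
Condition (C3) is immediate. Under proportional censoring $\delta_i$ is independent of $Y_i$, so the $\delta_{[j]}$ are independent Bernoulli variables with mean $1-r$. By Kolmogorov's maximal inequality, the logarithm of the product in \eqref{km} is $(1-r)\log(j/n)+O_P(1)$, uniformly in $j$. Up to factors bounded above and below in probability, the weight of the $j$th largest observation is therefore $\delta_{[j]}n^{r-1}j^{-r}$, and
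\[
\|\tw\|^2\asymp\sum_{j\le n}\delta_{[j]}\min(n^{r-1}j^{-r},K^{-1})^2\asymp\sum_{j\le n}\min(n^{r-1}j^{-r},K^{-1})^2 .
\]
The second comparison follows from summation by parts and the strong law. For $r\le1/2$ the last sum is $n^{-1+o(1)}$. For $r>1/2$ it is of order $n^{2r-2}j_0^{1-2r}$, where $j_0=\max\{1,n(K/n)^{1/r}\}$. In all cases it is $n^{-\psi+o(1)}$.

By \eqref{sbar} and the small-ball bound after it, $s_n^2$ has the same order in probability as $\sigma^2\sum_i\tw_i^2(\sigma^2y_i^2+b^2)$. The last factor is whp at most $C\log n$. It is at least one for the uncensored subjects among the $cn$ largest observations, and restricting the sums above to $j\le cn$ does not change their order. This gives $\lambda_n$.

Finally, the largest weight $w_i$ is of order $n^{r-1}$, and its index is $\cG$-measurable. With $z_i^T$ the corresponding row of $Z$, we have $\|X_S^TWX_S\|\ge w_i\|z_i\|^2=(1+o_P(1))Kw_i$ when $K\to\infty$. Since $\max_j|\nu_j-1|\to0$, the bound on $\|\bar\Sigma_{SS}\|$ follows.
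\end{proof}

\end{document}
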